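\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ft}{\mathbb{F}_2}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
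\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\dist}{dist}

\title{Tower-Type Sample Complexity of Convex Linear Prediction\\
under Spectral Norm Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Magen and Shamir showed that vector-valued linear predictors with a convex
$L$-Lipschitz loss can be learned from $L^2B^2/\epsilon^2$ examples in any
dimension, even without uniform convergence, if the parameter matrix lies in a
Frobenius norm ball of radius $B$. We determine what remains of this guarantee
when only the spectral norm is bounded by $B$. For every fixed number of labels,
the size-independent sample complexity is still finite, but it is a tower of
twos of height $(\frac12+o(1))LB/\epsilon$. Equivalently, the minimax excess
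risk after $m$ examples is $(\frac12+o(1))LB/\log^* m$. Stochastic gradient
descent attains this rate, and no algorithm that outputs a matrix, of whatever
norm, improves on it. For spectral norm balls around a reference matrix $W_0$,
we show that size-independent proper learning has a sharp threshold at
$\norm{W_0}=B$.
\end{abstract}

\section{Introduction}

We study how many examples are needed to approximately minimize a risk of the
form
\[
W~\mapsto~\E_{(\bx,y)}\left[\ell(W\bx;y)\right],
\]
where $W$ is an $n\times d$ matrix, $\bx$ lies in the Euclidean unit ball, $y$
is one of $k$ labels, and $\ell$ is a known loss, convex and $L$-Lipschitz in
its first argument. Multiclass linear prediction with a convex surrogate loss
has this form. So does the task of finding a linear map that sends each class
close to its own convex target set. The case $k=1$ is the class
$\bx\mapsto f(W\bx)$ of \citet{MS23}, with $f$ convex. As in their work, we ask
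for \emph{size-independent} bounds, which hold for all $n$ and $d$.

If $W$ ranges over a Frobenius norm ball of radius $B$, then stochastic gradient
descent (SGD) reaches excess risk $\epsilon$ with $L^2B^2/\epsilon^2$ examples.
\citet[Theorems 4 and 5]{MS23} showed that this happens even though the
fat-shattering dimension can be unbounded, already for $k=1$. Their example
suggests a further question. The usual reason to control the Frobenius norm,
rather than the smaller spectral norm, is that spectral norm balls have
unbounded Rademacher complexity and fat-shattering dimension relative to
size-independent rates \citep{GRS18,VSS22}. But for convex losses, the example
shows that this is no obstacle to learning. Is the Frobenius norm needed at all?
That is, can we learn over
\begin{equation}\label{eq:ball}
\W=\left\{W\in\R^{n\times d}~:~\norm{W-W_0}\le B\right\},
\end{equation}
where $\norm{\cdot}$ is the spectral norm? The Frobenius radius of this set is
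$B\sqrt{\min\{n,d\}}$, so the standard analysis of SGD gives no
size-independent bound. If labels may be arbitrary vectors, learning is
impossible \citep{RST24}.

For finitely many labels, learning turns out to be possible, at an extremely
slow rate that we identify up to lower order terms. Our contributions are the
following.
\begin{itemize}[leftmargin=*]
\item In Subsection \ref{sec:lower}, we prove that for $W_0=0$, the number of
examples must be a tower of twos of height $\frac{LB}{2\epsilon}-O(1)$. This
holds for a single label, and for every algorithm that outputs a matrix, even
one outside $\W$.
\item In Subsection \ref{sec:upper}, we prove that for fixed $k$, a tower of
height $\frac{LB}{2\epsilon}+\log^*\frac{LB}{\epsilon}+O(1)$ suffices for SGD.
Hence the minimax excess risk is
\[
\left(\frac12+o(1)\right)\frac{LB}{\log^* m}~.
\]
\item In Subsection \ref{sec:improper}, we deduce a tower-type separation
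between proper and improper learning in a convex problem: with two labels,
$O((LB/\epsilon)^3)$ examples suffice if the output may be non-linear.
\item In Section \ref{sec:init}, we allow $W_0\neq0$. If $\norm{W_0}\le B$, the
rate $O(LB/\log^*m)$ persists. For every larger value of $\norm{W_0}$, proper
learning can be impossible at any size-independent rate.
\end{itemize}
Section \ref{sec:discussion} lists some remaining questions. The main text
explains the ideas, and the appendix contains complete proofs.

\subsection{Comparison to Previous Work}

\textbf{Convex prediction with the Frobenius norm.} The closest work is
\citet{MS23}, whose model we use. \citet{SK24} strengthened their negative
result, showing that empirical risk minimization may need
$\tilde\Omega(n/\epsilon^2)$ examples, which matches an upper bound of
\citet{Mau16}. Related lower bounds in stochastic convex optimization appear in
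\citet{SSSS10,Fel16,BL26}. These results concern uniform convergence or
particular algorithms, on problems that SGD solves with $O(1/\epsilon^2)$
examples. Our lower bound is information-theoretic. Like \citet{Fel16,MS23,SK24},
we build convex losses from many affine pieces with nearly orthogonal
directions. The new ingredient is a recursion over exponentially growing
dimensions.

\textbf{Spectral and Schatten norms.} For the squared loss with labels in a
Hilbert space, \citet{THD19} and \citet{RST24} give polynomial rates for
Schatten $p$-norm balls with $p<\infty$. The latter paper also shows that the
spectral norm ball is not learnable in that setting. For a fixed number of
labels and general convex Lipschitz losses, we know of no earlier
size-independent upper bound for the spectral norm ball, and no earlier
superpolynomial lower bound against all proper learners.

\textbf{Omniprediction.} \citet{GKRSW22} compete with a class under convex
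losses by conditioning on a partition and on the label, and applying Jensen's
inequality. Our upper bound starts from the same step. Their predictors are
non-linear, and our main task is to return to a linear one. Proposition
\ref{prop:improper} is a direct adaptation of their argument, combined with the
defensive forecasting method of \citet{VTS05}. We include it for comparison.

\textbf{Regularity lemmas.} Tower-type bounds are familiar from Szemer\'edi's
regularity lemma and its analytic forms \citep{LS07}, and \citet{Gow97} proved
their necessity by a multi-scale construction. Our proofs follow this general
pattern, but use none of these results. Averaging nested projections, as we do
in the upper bound, is a standard way to construct quasicentral approximate
units in operator theory (see \citealp{Arv77}).

\section{Preliminaries}

\textbf{Notations.} Vectors are in bold, $[k]=\{1,\dots,k\}$, and $\be_i$ is a
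standard basis vector. We write $\norm{\cdot}$ for the Euclidean norm of a
vector and the spectral norm of a matrix, and $\norm{\cdot}_F$ for the Frobenius
norm. The input domain is $\X=\{\bx\in\R^d:\norm{\bx}\le1\}$. The tower function
and the iterated logarithm are
\[
\tow(0)=1,\qquad \tow(h+1)=2^{\tow(h)},\qquad
\log^*t=\min\{h\ge0:\tow(h)\ge t\}.
\]

\textbf{Learners and Sample Complexity.} An \emph{$(L,k)$-loss} is a function
$\ell:\R^n\times[k]\to\R$ such that each $\ell(\cdot;y)$ is convex and
$L$-Lipschitz. Given a distribution $\D$ on $\X\times[k]$, the risk of
$h:\X\to\R^n$ is $F(h)=\E[\ell(h(\bx);y)]$. We identify a matrix $W$ with the
map $\bx\mapsto W\bx$.

A learner knows $\ell$ and the set $\W$ in \eqref{eq:ball}. It receives $m$
i.i.d.\ examples from $\D$, may use internal randomness, and outputs a predictor
$\hat h$. Its \emph{excess risk} is
\[
\E[F(\hat h)]-\min_{W\in\W}F(W).
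\]
The learner is \emph{proper} if $\hat h\in\W$, \emph{linear} if $\hat h$ is an
arbitrary matrix, and \emph{affine} if $\hat h(\bx)=\hat W\bx+\hat\bw$ for an
arbitrary matrix $\hat W$ and vector $\hat\bw$.

\begin{definition}[Size-independent sample complexity]
Fix $L,B>0$ and $W_0=0$. Let
\[
\mathcal{E}_k(m)=\sup_{n,d,\ell}~\inf_{\text{proper learners}}~\sup_{\D}~
(\text{excess risk with $m$ examples}),
\]
where $\ell$ ranges over $(L,k)$-losses, and let
$m_k(\epsilon)=\min\{m:\mathcal{E}_k(m)\le\epsilon\}$.
\end{definition}

\textbf{The Algorithm.} Suppose that $0\in\W$. By \emph{SGD} we mean the
following proper learner. It starts at $W^{(1)}=0$. On the $i$-th example, it
takes a subgradient $G_i$ of $W\mapsto\ell(W\bx_i;y_i)$ at $W^{(i)}$, and lets
$W^{(i+1)}$ be the Frobenius projection of $W^{(i)}-\frac{B}{L\sqrt m}G_i$ onto
$\W$. It outputs $\frac1m\sum_{i=1}^mW^{(i)}$.

\begin{remark}\label{rem:scale}
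Replacing $\ell(\bv;y)$ by $\ell(B\bv;y)/(LB)$, and dividing all predictors and
$W_0$ by $B$, divides every risk by $LB$. Our proofs and proof sketches
therefore take $L=B=1$.
\end{remark}

\section{Spectral Norm Balls with $W_0=0$}

Throughout this section, $\W=\{W:\norm{W}\le B\}$.

\subsection{A Tower-Type Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that for all $L,B>0$ and integers
$k,T\ge1$, there exist $n=d$ and an $(L,k)$-loss with the following property.
Every linear learner that receives $m\le\tow(T+\log^*k)$ examples has excess
risk at least
\[
\frac{LB}{2T+c}
\]
on some distribution. If $k\ge2$, this also holds for affine learners. If
$k\ge2^{16}$, one can moreover take $c=14$ and
$\ell(\bv;y)=L\cdot\dist(\bv,K_y)$ for convex polytopes $K_y$, with
$\min_{W\in\W}F(W)=0$.
\end{theorem}

The last part says that the difficulty is present even without noise, when some
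matrix in $\W$ maps each class exactly into its target set.

The construction is as follows. An input consists of roughly $T$ blocks of equal
norm, each exponentially larger in dimension than the previous one. It encodes
independent random states $s_0,s_1,\dots$, where $s_0$ is the label. Block $j$
holds a sum $\bq_j+\bp_j$ of two nearly orthogonal unit vectors. The vector
$\bp_j$ is a vertex of a simplex and encodes $s_j$. The vector $\bq_j$ comes
from an exponentially large code and encodes $s_{j+1}$. The last block holds
only a $\bp$ vector, multiplied by one of a huge number of unknown signs.

The loss has a subgradient equal to $\bq_j-\bp_j$ in block $j$, and to $-\bp$ in
the last block. A convex function with these subgradients exists because every
state is written twice, in adjacent blocks, so the relevant inner products
telescope. We arrange that $\bp_j$ and $\bq_j$ have exactly the same covariance.
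Then $\bq_j-\bp_j$ is uncorrelated with every linear function of the input, and
no matrix can gain anything outside the last block. In the last block, a gain
requires knowing the signs. The learner thus loses one unit. Inputs and
subgradients both have norm about $\sqrt{2T}$, so after normalization this unit
becomes $1/(2T)$. Finally, one extra coordinate can take over the role of the
label.

\subsection{SGD Attains the Lower Bound}\label{sec:upper}

One might suspect that Theorem \ref{thm:lower} is only a weak form of an
impossibility result. Indeed, there is no size-independent uniform convergence
here: the spectral norm ball of radius $1+\sqrt2$ contains the classes of
\citet[Theorem 5]{MS23}, which shatter arbitrarily many points with margin
$1/4$. Nevertheless, the theorem is tight, including the factor $2$.

\begin{theorem}\label{thm:upper}
Let $k,T\ge1$ be integers and let $m\ge\tow(T+\log^*(kT)+3)$. For all $n,d$,
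every $(L,k)$-loss and every distribution, the excess risk of SGD is at most
\[
LB\left(\frac1{2T}+\frac2{T^2}\right).
\]
\end{theorem}

\begin{corollary}\label{cor:main}
There is a universal constant $C$ such that for all $k\ge1$ and
$0<\epsilon\le LB/C$,
\[
\frac{LB}{2\epsilon}+\log^*k-C~\le~\log^*m_k(\epsilon)~\le~
\frac{LB}{2\epsilon}+\log^*\frac{kLB}{\epsilon}+C.
\]
Moreover, for every fixed $k$, we have
$\lim_{m\to\infty}\mathcal{E}_k(m)\cdot\log^*m=LB/2$.
\end{corollary}

SGD competes with every matrix in $\W$ whose Frobenius norm is small compared to
$m^{1/4}$. It is therefore enough to find a nearly optimal matrix of bounded
rank. The next lemma provides a single low-rank contraction of the inputs that
works for all convex losses at once.

\begin{lemma}\label{lem:rank}
Let $k,T\ge1$ be integers and $\rho=\tow(T+\log^*(kT)+3)^{1/4}$. For every
distribution on $\X\times[k]$, there is a symmetric matrix $A$ of rank at most
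$\rho$, with $0\preceq A\preceq I$, such that every $(1,k)$-loss $f$ on $\R^d$
satisfies
\[
\E[f(A\bx;y)]~\le~\E[f(\bx;y)]+\frac1{2T}+\frac1{T^2}.
\]
\end{lemma}

In general $A\bx$ is far from $\bx$, so convexity is essential. To prove the
lemma, we build subspaces $V_0\subseteq V_1\subseteq\dots\subseteq V_T$. Given
$V_j$, let $\bar\bx_j$ be the conditional expectation of $\bx$ given the label
and a discretization of the projection of $\bx$ onto $V_j$. By Jensen's
inequality, replacing $\bx$ with $\bar\bx_j$ does not increase the risk. We
obtain $V_{j+1}$ by adding all possible values of $\bar\bx_j$, which costs one
exponential. Up to the discretization error, $\bar\bx_j$ is a linear function of
$\bx$ except in $V_{j+1}\cap V_j^\perp$. There we approximate it by half of the
projection of $\bx$. The resulting $T$ errors are orthogonal, and their expected
squared norms sum to at most $1/4$. Their average therefore has expected norm at
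most $1/(2T)$.

\subsection{Non-Linear Predictors Need Only Polynomially Many Examples}
\label{sec:improper}

The restriction on the output in Theorem \ref{thm:lower} cannot be dropped. With
one label, a constant prediction is optimal. With two labels, affine predictors
do not help, but general ones do.

\begin{proposition}\label{prop:improper}
For all $n,d$ and every $(L,2)$-loss, there is a learner with non-linear outputs
whose excess risk is at most $28LB\,m^{-1/3}$ on every distribution.
\end{proposition}

Thus, although both the loss and the hypothesis class are convex, requiring the
output to be linear raises the sample complexity from polynomial to tower-type.

\section{A Threshold for $W_0\neq0$}\label{sec:init}

For Frobenius norm balls, the reference matrix affects uniform convergence, but
has no effect on the guarantee for convex learning \citep{MS23}. For spectral
norm balls, it affects proper learnability itself. The threshold is the point at
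which the ball ceases to contain the origin.

\begin{theorem}\label{thm:init}
Let $\W=\{W:\norm{W-W_0}\le B\}$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Suppose that $\norm{W_0}\le B$, and let $k,T,m$ be as in Theorem
\ref{thm:upper}. For all $n,d$, every $(L,k)$-loss and every distribution, the
excess risk of SGD is at most $LB(\sqrt2/T+3/T^2)$.
\item For every $B_0>B$ and $m\ge1$, there is $W_0\in\R^{2m\times4m}$ with
$\norm{W_0}=B_0$ such that, for the one-label loss $\ell(\bv)=L\norm{\bv}$,
every proper learner with $m$ examples has excess risk at least
$\frac12LB(1-B/B_0)$ on some distribution.
\end{enumerate}
\end{theorem}

Note that SGD is started at the origin, and not at $W_0$. Part (a) does not
follow from Lemma \ref{lem:rank} directly, since $WA$ may lie outside $\W$ when
$W\in\W$. Instead we use matrices that equal $W$ on $V_j$, equal $W_0$ on
$V_{j+1}\cap V_j^\perp$, and vanish on $V_{j+1}^\perp$. After a slight
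enlargement of the subspaces, all these matrices belong to $\W$.

\section{Discussion and Open Problems}\label{sec:discussion}

With finitely many labels, the Frobenius norm constraint is not needed for
size-independent learnability of convex linear prediction. What it provides is a
usable rate: without it, $1/\sqrt m$ deteriorates to $1/\log^*m$.

Some questions remain. Corollary \ref{cor:main} determines the height of the
tower up to an additive constant when $k\ge LB/\epsilon$, but for fixed $k$ it
leaves a gap of $\log^*(LB/\epsilon)$. Also, the additive constant in our
one-label construction is very large, and we have not tried to reduce it. More
importantly, our hard losses have a huge number of affine pieces. Which
properties of a loss guarantee polynomial sample complexity over spectral norm
balls? Finally, for $\norm{W_0}\le B$, the worst-case leading constant lies
between $1/2$ and $\sqrt2$, and we do not know its value.

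\newpage
\appendix
\section{Proofs}

By Remark \ref{rem:scale}, we take $L=B=1$ throughout.

\subsection{Proof of Theorem \ref{thm:lower}}

\textbf{Simplices and codes.} For an integer $r\ge1$, let $N=2^r-1$, and index
the coordinates of $\R^N$ by the non-zero $\xi\in\Ft^r$. The \emph{simplex of
order $r$} consists of the unit vectors
\[
\bu_a=\frac1{\sqrt N}\left((-1)^{a\cdot\xi}\right)_{\xi\ne0},\qquad a\in\Ft^r.
\]
By orthogonality of characters, $\ip{\bu_a}{\bu_{a'}}=-1/N$ for $a\ne a'$, and
for uniform $a$ we have $\E[\bu_a]=0$ and $\E[\bu_a\bu_a^\top]=I/N$.

\begin{lemma}\label{lem:code}
Let $r\ge16$ be even, $N=2^r-1$ and $r'=2^{r/2-2}$. There are unit vectors
$\bc_s\in\R^N$, $s\in\Ft^{r'}$, such that $\E[\bc_s\bc_s^\top]=I/N$ for uniform
$s$, and
\[
|\ip{\bc_s}{\bc_{s'}}|\le2^{-r/4}\quad(s\ne s'),\qquad\quad
|\ip{\bc_s}{\bu_a}|\le2^{-r/4}\quad(\text{all }s,a).
\]
\end{lemma}
\begin{proof}
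Note that $r'\ge4r\ge64$. Write $s=(a,b)\in\Ft^r\times\Ft^{r'-r}$ and let
$\bc_s=\Sigma_b\bu_a$, where the $\Sigma_b$ are diagonal matrices whose diagonal
entries are independent uniform signs. The covariance identity holds for every
choice of signs. Two distinct vectors with the same $b$ have inner product
$-1/N$. There are at most $2^{2r'}$ other inner products to consider, and each
is an average of $N$ independent uniform signs. By Hoeffding's inequality, each
violates the bound with probability at most
$2\exp(-N2^{-r/2}/2)\le2e^{1-2r'}$. Since $2e(2/e)^{2r'}<1$, some choice of
signs satisfies all the bounds.
\end{proof}

\textbf{The construction.} Fix an integer $H\ge1$ and an even $r_0\ge16$. Let
$r_{j+1}=2^{r_j/2-2}$ and $\delta_j=2^{-j-4}$. Every $r_j$ is even and at least
$16$, and
\begin{equation}\label{eq:growth}
r_{j+1}/4\ge2^{r_j/4},\qquad\text{which implies}\qquad 2^{-r_j/4}\le\delta_j.
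\end{equation}
Let $\omega=(s_0,\dots,s_H,\tau_0,\dots,\tau_{H-1})$ have independent uniform
entries $s_j\in\Ft^{r_j}$ and $\tau_j\in\{\pm1\}$. For $j<H$, take the simplex
and the code of Lemma \ref{lem:code} with $r=r_j$, and set
\[
\bp_j=\bu_{s_j},\qquad \bq_j=\tau_j\bc_{s_{j+1}}.
\]
For the last block, write $s_H=(a,b)$ with $a,b\in\Ft^{r_H/2}$, and set
\[
\bp_H=\be_a\otimes\bu_b,
\]
where $\bu_b$ belongs to the simplex of order $r_H/2$. We call $a$ the
\emph{group} of $\omega$. Note that $\E[\bp_H\mid a]=0$. For every $j\le H$, the
vectors $\bp_j$ given by two different values of $s_j$ have inner product at
most $\delta_j$ in absolute value.

Define weights by $\alpha_H=1$ and
$\alpha_j(1-3\delta_j)=\alpha_{j+1}(1+3\delta_{j+1})$. For $j<H$ let
\[
\bz_j=\sqrt{\alpha_j}\,(\bq_j+\bp_j),\qquad
\bg_j=\sqrt{\alpha_j}\,(\bq_j-\bp_j),
\]
and for $\beta\in\{0,1\}$ form the concatenations
\[
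\bz=\bz(\omega)=(\bz_0,\dots,\bz_{H-1},\bp_H),\qquad
\bg^\beta=\bg^\beta(\omega)=(\bg_0,\dots,\bg_{H-1},-\beta\bp_H).
\]
Since $\delta_j\le1/16$, we have
$\alpha_j/\alpha_{j+1}\le(1+4\delta_j)(1+1.5\delta_j)\le e^{5.5\delta_j}$, and
so $\alpha_j\le e^{11\delta_j}$. Hence $\norm{\bz_j}^2$ and $\norm{\bg_j}^2$ are
at most $2\alpha_j(1+\delta_j)\le2e^{12\delta_j}\le2+48\delta_j$. As
$\sum_j\delta_j\le1/8$,
\begin{equation}\label{eq:norms}
\norm{\bz}^2\le2H+7,\qquad\norm{\bg^\beta}^2\le2H+7.
\end{equation}

The next lemma is what allows the vectors $\bg^\beta$ to serve as subgradients.

\begin{lemma}\label{lem:telescope}
For all $\omega,\omega'$ and $\beta\in\{0,1\}$,
\[
\ip{\bg^\beta(\omega)}{\bz(\omega')-\bz(\omega)}~\le~3\cdot\one\{s_0\ne s_0'\}.
\]
\end{lemma}
\begin{proof}
Primed quantities refer to $\omega'$. Let $I_j=\one\{s_j\ne s_j'\}$, and for
$j<H$ let $J_j=\one\{(s_{j+1},\tau_j)\ne(s'_{j+1},\tau'_j)\}$, so that
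$J_j\ge I_{j+1}$. Since $\bp_j$ and $\bq_j$ are unit vectors,
$\ip{\bg_j}{\bz_j}=0$. Thus
\[
\ip{\bg_j}{\bz_j'-\bz_j}=\alpha_j\Big(\ip{\bq_j}{\bq_j'}-\ip{\bp_j}{\bp_j'}
+\big[\ip{\bq_j}{\bp_j'}-\ip{\bp_j}{\bq_j'}\big]\Big).
\]
We have $\ip{\bq_j}{\bq_j'}\le1-(1-\delta_j)J_j$ and
$\ip{\bp_j}{\bp_j'}\ge1-(1+\delta_j)I_j$. The term in square brackets is at most
$2\delta_j$, and it vanishes if $I_j=J_j=0$. It is therefore at most
$2\delta_j(I_j+J_j)$. With $\lambda_j=\alpha_j(1+3\delta_j)$, we get
\[
\ip{\bg_j}{\bz_j'-\bz_j}\le\alpha_j(1+3\delta_j)I_j-\alpha_j(1-3\delta_j)J_j
\le\lambda_jI_j-\lambda_{j+1}I_{j+1}.
\]
The last block contributes $\beta(1-\ip{\bp_H}{\bp_H'})\le\lambda_HI_H$. The sum
over all blocks is at most $\lambda_0I_0$, and $\lambda_0\le e^{14/16}<3$.
\end{proof}

\textbf{Hidden signs.} Let $\theta=(\theta_a)$ assign a sign to each of the
$2^{r_H/2}$ groups. Let $D_\theta$ be the diagonal matrix that is the identity
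on blocks $0,\dots,H-1$, and maps $\be_a\otimes\bu$ to
$\theta_a\be_a\otimes\bu$ in the last block. Then $\norm{D_\theta}=1$ and
$D_\theta^2=I$.

To treat all cases of the theorem together, we add to $\omega$ a real random
variable $t$ with finitely many values, such that
\begin{equation}\label{eq:t}
(s_0,t)\text{ is independent of the other entries of $\omega$, and }
\E[t\mid s_0]\text{ is constant.}
\end{equation}

\begin{lemma}\label{lem:blind}
Assume \eqref{eq:t}.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item We have $\E[\bz]=\E[t\bz]=0$. For every fixed $\theta$, matrix $U$ and
vector $\bw$, the vector $\bv=UD_\theta\bz+t\bw$ satisfies
$\E\ip{\bg^0}{\bv-\bz}=0$.
\item Let $\theta$ be uniform, and let $\omega,\omega_1,\dots,\omega_m$ be
i.i.d.\ and independent of $\theta$. Let $(U,\bw)$ be any function of the $m$
triples $(D_\theta\bz,s_0,t)$ given by $\omega_1,\dots,\omega_m$. Let $\beta=1$
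if the group of $\omega$ differs from the groups of all $\omega_i$, and
$\beta=0$ otherwise. Then, with $\bv=UD_\theta\bz+t\bw$, $\bz$ and $\bg^\beta$
evaluated at $\omega$,
\[
\E\ip{\bg^\beta}{\bv-\bz}~\ge~1-m2^{-r_H/2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The vectors $\bp_0,\dots,\bp_H$ are independent and centered, and each
$\bq_j$ carries its own independent sign $\tau_j$. So
$\bp_0,\dots,\bp_H,\bq_0,\dots,\bq_{H-1}$ are centered, and any two of them have
zero cross-covariance. By \eqref{eq:t}, they are also uncorrelated with $t$; for
$\bp_0$, this is because $\E[t\bp_0]=\E[\E[t\mid s_0]\bp_0]=0$. This gives
$\E[\bz]=\E[t\bz]=\E[t\bg^0]=0$. Moreover, for $j<H$,
\[
\E[\bg_j\bz_j^\top]=\alpha_j\left(\E[\bq_j\bq_j^\top]-\E[\bp_j\bp_j^\top]\right)=0.
\]
Hence $\E[\bg^0\bz^\top]=0$. The claim follows since $\bv-\bz$ is a linear
function of $(\bz,t)$.

(b) Let $\bv_H$ be the last block of $\bv$. Applying (a) conditionally on
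$\theta,\omega_1,\dots,\omega_m$ gives
\[
\E\ip{\bg^\beta}{\bv-\bz}=\E[\beta]-\E[\beta\ip{\bp_H}{\bv_H}].
\]
Clearly $\E[\beta]\ge1-m2^{-r_H/2}$, so it remains to show that the last term is
zero. Condition on $\omega_1,\dots,\omega_m$ and on the signs of their groups.
Then $U$ and $\bw$ are fixed, and $\beta$ is a function of the group $a$ of
$\omega$. For fixed submatrices $U',U''$ of $U$, and the last block $\bw_H$ of
$\bw$,
\[
\bv_H=\big[U'(\bz_0,\dots,\bz_{H-1})+t\bw_H\big]+\theta_aU''\bp_H.
\]
Given any $\omega$ with $\beta=1$, the sign $\theta_a$ is still uniform, so the
second summand contributes zero. Next, $\E[\bz_j\mid s_H]=0$ for $j<H$, because
$\bp_j$ is independent of $s_H$ and $\bq_j$ carries the sign $\tau_j$. Also, $t$
is independent of $s_H$. So given $s_H$, the first summand has expectation
$\E[t]\bw_H$, and it contributes $\ip{\E[\beta\bp_H]}{\E[t]\bw_H}$. This is zero
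since $\E[\bp_H\mid a]=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $H=T+3$. If $k\ge2^{16}$, let $r_0$ be the largest even integer with
$2^{r_0}\le k$. Otherwise, let $r_0=16$. We first check that
\begin{equation}\label{eq:msmall}
m\le2^{r_H/4},\qquad\text{and hence}\qquad m2^{-r_H/2}\le\delta_H=2^{-H-4}.
\end{equation}
If $k<2^{16}$, then $\log^*k\le4$ and $r_0/4=\tow(2)$, so \eqref{eq:growth}
gives $2^{r_H/4}\ge\tow(H+3)\ge m$. If $k\ge2^{16}$, put $\nu=r_0/4\ge4$. Then
\[
\tow(\log^*k-1)<k<2^{4\nu+2}\le2^{2^{2^\nu}},
\]
so $\nu\ge\tow(\log^*k-4)$. Now \eqref{eq:growth} gives
$2^{r_H/4}\ge\tow(H+\log^*k-3)\ge m$.

In the first two cases below, we define one loss and a family of distributions
$\D_\theta$. We show that no permitted output has risk below $\min_{\W}F$, and
that every deterministic learner has large excess risk on average over uniform
$\theta$. The same average bound then holds for randomized learners, by
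conditioning on their randomness. Hence it holds for some fixed $\theta$.

\medskip\noindent\textbf{Case 1: $k\ge2^{16}$.} Take $t=1$ and $R^2=2H+7$, and
identify $\Ft^{r_0}$ with a subset of the labels. Let
\[
K_y=\mathrm{conv}\{\bz(\omega)/R:s_0=y\},\qquad\ell(\cdot\,;y)=\dist(\cdot,K_y),
\]
with $K_y=\{0\}$ for unused labels. This is a $(1,k)$-loss. Let $\D_\theta$ be
the law of $(\bx,y)=(D_\theta\bz/R,s_0)$. Then $\norm{\bx}\le1$ by
\eqref{eq:norms}, all risks are non-negative, and the matrix $D_\theta\in\W$ has
risk zero.

By Lemma \ref{lem:telescope} and convexity,
$\ip{\bg^\beta}{R\bu-\bz}\le0$ for every $\bu\in K_{s_0}$. Together with
$\norm{\bg^\beta}\le R$, this shows that for every vector $\bv$ and both values
of $\beta$,
\[
\ell(\bv/R;s_0)=\min_{\bu\in K_{s_0}}\frac{\norm{\bv-R\bu}}{R}
\ge\min_{\bu\in K_{s_0}}\frac{\ip{\bg^\beta}{\bv-R\bu}}{R^2}
\ge\frac{\ip{\bg^\beta}{\bv-\bz}}{R^2}.
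\]
The prediction of an affine learner is $\bv/R$, where
$\bv=\hat WD_\theta\bz+R\hat\bw$. By Lemma \ref{lem:blind}(b) and
\eqref{eq:msmall}, its average excess risk is at least
\[
\frac{1-2^{-H-4}}{2H+7}\ge\frac1{2H+8}=\frac1{2T+14}.
\]

\medskip\noindent\textbf{Case 2: $k=1$.} Let $t$ be uniform on $[2^{17}]$. Match
the $2^{16}$ pairs $\{i,2^{17}+1-i\}$ with the elements of $\Ft^{16}$, and let
$s_0$ be the element matched with the pair containing $t$. Draw the other
entries of $\omega$ independently. Then $s_0$ is uniform and \eqref{eq:t} holds.
Let
\[
t_0=\frac{\E[t^2]}{\E[t]}\in[1,2^{17}],\qquad\psi(u)=3(u-t_0)^2.
\]
By the choice of $t_0$ and by Lemma \ref{lem:blind}(a),
\begin{equation}\label{eq:psi}
\E[\psi'(t)\,t]=0,\qquad\E[\psi'(t)\,\bz]=0.
\end{equation}
Add one real coordinate $v_*$, and define the convex function
\[
f(\bv,v_*)=\max_{\omega,\ \beta\in\{0,1\}}\left\{\psi(t)+\psi'(t)(v_*-t)
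+\ip{\bg^\beta(\omega)}{\bv-\bz(\omega)}\right\}.
\]
Put $R^2=2H+7+2^{40}$. Since $|t|,|\psi'(t)|\le2^{20}$, \eqref{eq:norms} shows
that $f$ is $R$-Lipschitz and that $\norm{(\bz,t)}\le R$. We use the
$1$-Lipschitz loss $\ell(\bu)=f(R\bu)/R^2$, and let $\D_\theta$ be the law of
$\bx=(D_\theta\bz,t)/R$.

At the point $(\bz(\omega'),t')$, Lemma \ref{lem:telescope} bounds each term of
the maximum by
\[
\psi(t')-3(t-t')^2+3\cdot\one\{s_0\ne s_0'\}~\le~\psi(t'),
\]
because $s_0\ne s_0'$ implies $|t-t'|\ge1$. Therefore the matrix
$\mathrm{diag}(D_\theta,1)\in\W$ has risk at most $\E[\psi(t)]/R^2$.

Now let $\hat W$ be any matrix, and write $(\bv,v_*)=\hat W(D_\theta\bz,t)$. The
vector $\bv$ has the form considered in Lemma \ref{lem:blind}. The scalar
$v_*-t$ is linear in $(\bz,t)$, so $\E_\omega[\psi'(t)(v_*-t)]=0$ by
\eqref{eq:psi}. Keeping only the term of the maximum given by the actual
$\omega$, we obtain, for any choice of $\beta=\beta(\omega)$,
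\[
R^2F(\hat W)~\ge~\E[\psi(t)]+\E_\omega\ip{\bg^\beta}{\bv-\bz}.
\]
With $\beta\equiv0$, Lemma \ref{lem:blind}(a) shows that
$F(\hat W)\ge\E[\psi(t)]/R^2=\min_{\W}F$. With $\beta$ as in Lemma
\ref{lem:blind}(b), and using \eqref{eq:msmall}, the average excess risk of a
linear learner is at least
\[
\frac{1-2^{-H-4}}{2H+7+2^{40}}\ge\frac1{2T+2^{41}}.
\]

\medskip\noindent\textbf{Case 3: $2\le k<2^{16}$.} Take $\ell$ and $\bx$ from
Case 2, and use only two labels, named $\pm1$. Draw $y$ uniformly and
independently of $\bx$, present the example $(y\bx,y)$, and use the loss
$(\bv,y)\mapsto\ell(y\bv)$. Every matrix has the same risk as in Case 2. An
affine predictor has risk
$\E[\ell(\hat W\bx+y\hat\bw)]\ge\E[\ell(\hat W\bx)]$, by Jensen's inequality.
Since the new examples can be generated from those of Case 2, the bound of Case
2 applies to affine learners for the new problem.
\end{proof}

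\subsection{Proof of Lemma \ref{lem:rank}}

We construct the subspaces with an additional matrix $M$, which is needed only
for Theorem \ref{thm:init}. Statements about random vectors hold almost surely.

\begin{lemma}\label{lem:chain}
Let $k,T,\rho$ be as in Lemma \ref{lem:rank}. Then $\rho\ge5T^2$. For every
distribution on $\X\times[k]$ and every $M\in\R^{d\times d}$, there are
subspaces $\{0\}=V_0\subseteq\dots\subseteq V_T$ of $\R^d$, with orthogonal
projections $P_j$, and finite-valued functions $\sigma_0,\dots,\sigma_{T-1}$ of
$(\bx,y)$, with the following properties. Write
$\bar\bx_j=\E[\bx\mid\sigma_j]$ and $\bar\bx=\frac1T\sum_{j<T}\bar\bx_j$. Then:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\dim V_T\le\rho$.
\item For $j<T$, we have $\bar\bx_j\in V_{j+1}$, $MV_j\subseteq V_{j+1}$ and
$\norm{P_j(\bx-\bar\bx_j)}\le1/T^2$.
\item $\E[f(\bar\bx;y)]\le\E[f(\bx;y)]$ whenever each $f(\cdot;y)$ is convex and
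Lipschitz.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $V_j$ is given, and let $d_j=\dim V_j$. By the usual volume bound,
the unit ball of $V_j$ has a $\frac1{2T^2}$-net of size at most
$(1+4T^2)^{d_j}$. So it can be partitioned into at most $(5T^2)^{d_j}$ Borel
cells of diameter at most $1/T^2$. Let $\sigma_j$ consist of $y$ and the cell
containing $P_j\bx$. Let $V_{j+1}$ be the span of $V_j$, $MV_j$, and the at most
$k(5T^2)^{d_j}$ values of $\bar\bx_j$.

The vector $P_j\bar\bx_j$ is an average of points in the cell of $P_j\bx$, which
gives (ii). Since $\sigma_j$ determines $y$, the conditional Jensen inequality
gives $\E[f(\bar\bx_j;y)]\le\E[f(\bx;y)]$ for each $j$. Averaging over $j$ and
using convexity gives (iii).

For (i), let $\rho_1=5kT^2$ and $\rho_{j+1}=2^{\rho_j^2}$. Then
$d_1\le k\le\rho_1$. If $d_j\le\rho_j$, then since $\rho_j\ge\rho_1\ge5$,
\[
d_{j+1}\le2\rho_j+k(5T^2)^{\rho_j}\le3\rho_j^{\rho_j}\le\rho_{j+1}.
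\]
Finally, $\rho_1^4\le625(kT)^8\le\tow(\log^*(kT)+4)$ and
$\rho_{j+1}^4=2^{4\rho_j^2}\le2^{\rho_j^4}$. Hence
$\rho_T^4\le\tow(T+\log^*(kT)+3)$, that is, $\rho_T\le\rho$. This also shows
that $\rho\ge5T^2$.
\end{proof}

Let $Q_j=P_{j+1}-P_j$ for $j<T$. These projections have mutually orthogonal
ranges, and (ii) gives $\bar\bx_j=P_j\bar\bx_j+Q_j\bar\bx_j$. We will also use
\begin{equation}\label{eq:orth}
\E\ip{Q_j\bx}{Q_j\bar\bx_j}=\E\norm{Q_j\bar\bx_j}^2,\qquad
\sum_{j<T}\E\norm{Q_j\bx}^2\le1,
\end{equation}
where the first identity follows by conditioning on $\sigma_j$.

\begin{proof}[Proof of Lemma \ref{lem:rank}]
Apply Lemma \ref{lem:chain} with $M=0$, and let
\[
A=\frac1T\sum_{j<T}\frac{P_j+P_{j+1}}2=\frac1T\sum_{j<T}\Big(P_j+\frac12Q_j\Big).
\]
This is an average of orthogonal projections onto subspaces of $V_T$. So
$0\preceq A\preceq I$, and $A$ has rank at most $\rho$. We have
\[
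A\bx-\bar\bx=\frac1T\sum_{j<T}P_j(\bx-\bar\bx_j)
+\frac1T\sum_{j<T}Q_j\Big(\frac{\bx}2-\bar\bx_j\Big).
\]
The first term has norm at most $1/T^2$. By orthogonality and \eqref{eq:orth},
\[
\E\Big\lVert\sum_{j<T}Q_j\Big(\frac{\bx}2-\bar\bx_j\Big)\Big\rVert^2
=\sum_{j<T}\Big(\frac14\E\norm{Q_j\bx}^2-\E\ip{Q_j\bx}{Q_j\bar\bx_j}
+\E\norm{Q_j\bar\bx_j}^2\Big)\le\frac14.
\]
Thus $\E\norm{A\bx-\bar\bx}\le\frac1{T^2}+\frac1{2T}$. The lemma follows from
the Lipschitz property of $f$ and Lemma \ref{lem:chain}(iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

We use the standard guarantee for projected SGD \citep[Chapter 14]{SB14}. For a
convex objective on a closed convex subset of a Euclidean space, starting at $0$
with step size $\eta$ and unbiased subgradients of norm at most $1$, the
expected objective value of the average of $m$ iterates exceeds the value at any
feasible point $\bw$ by at most $\frac{\norm{\bw}^2}{2\eta m}+\frac\eta2$. In
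our setting $\norm{G_i}_F\le1$ and $\eta=1/\sqrt m$, so the output $\hat W$
satisfies
\begin{equation}\label{eq:sgd}
\E[F(\hat W)]\le F(W')+\frac{\norm{W'}_F^2+1}{2\sqrt m}
\qquad\text{for every }W'\in\W.
\end{equation}

Let $W$ minimize $F$ over $\W$, let $A$ and $\rho$ be as in Lemma
\ref{lem:rank}, and put $W'=WA$. Then $\norm{W'}\le1$ and $W'$ has rank at most
$\rho$, so $\norm{W'}_F^2\le\rho$. Applying the lemma to
$f(\bx;y)=\ell(W\bx;y)$ gives $F(W')\le F(W)+\frac1{2T}+\frac1{T^2}$. Since
$m\ge\rho^4$, the last term of \eqref{eq:sgd} is at most $1/\rho\le1/T^2$.
\qed

\subsection{Proof of Corollary \ref{cor:main}}

Let $c$ be the constant of Theorem \ref{thm:lower}, and let $T$ be the largest
integer with $2T+c<1/\epsilon$. Then $T\ge\frac1{2\epsilon}-\frac c2-1$, and
$T\ge1$ if $C$ is large enough. The theorem gives
$m_k(\epsilon)>\tow(T+\log^*k)$, which is the lower bound.

For the upper bound, take $T=\lceil\frac1{2\epsilon}\rceil+4$. Then
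$\frac1{2T}+\frac2{T^2}\le\frac1{2(T-4)}\le\epsilon$, and $T\le1/\epsilon$ when
$\epsilon\le1/10$. Theorem \ref{thm:upper} gives
$\log^*m_k(\epsilon)\le\frac1{2\epsilon}+\log^*(k/\epsilon)+8$.

For the limit, let $h=\log^*m$ be large, so that $\tow(h-1)<m\le\tow(h)$. Apply
Theorem \ref{thm:lower} with $T=h$, and Theorem \ref{thm:upper} with
$T=h-\log^*(kh)-4=(1-o(1))h$.
\qed

\subsection{Proof of Proposition \ref{prop:improper}}

Name the labels $0$ and $1$. Subtracting $\ell(0;y)$ does not change the excess
risk, so we may assume that $|\ell(\bv;y)|\le1$ for $\norm{\bv}\le1$. For
$p\in[0,1]$, let $\ell_p=p\,\ell(\cdot;1)+(1-p)\ell(\cdot;0)$. On the unit ball,
$|\ell_p-\ell_{p'}|\le2|p-p'|$.

Let $J=\lceil m^{1/3}\rceil$ and $\Gamma=\{0,1/J,\dots,1\}$. For
$\gamma\in\Gamma$, let $\bv_\gamma$ minimize $\ell_\gamma$ over the unit ball,
and let $\pi_\gamma(p)=\max\{0,1-J|p-\gamma|\}$. These functions sum to $1$ on
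$[0,1]$. Define the concatenated vector
$\Phi(\bx,p)=(\pi_\gamma(p)\cdot(1,\bx))_{\gamma\in\Gamma}$, which has squared
norm at most $2$.

\textbf{The learner.} Start with $S_0=0$. Given $S_{i-1}$ and $\bx$, consider
the continuous function $p\mapsto\ip{S_{i-1}}{\Phi(\bx,p)}$ on $[0,1]$. Let
$\hat p_i(\bx)$ be its smallest root if it has one, $1$ if it is everywhere
positive, and $0$ if it is everywhere negative. Set
\[
h_i(\bx)=\sum_{\gamma}\pi_\gamma(\hat p_i(\bx))\bv_\gamma,\qquad
p_i=\hat p_i(\bx_i),\qquad S_i=S_{i-1}+(y_i-p_i)\Phi(\bx_i,p_i).
\]
The output is $\frac1m\sum_ih_i$. By construction,
$(y_i-p_i)\ip{S_{i-1}}{\Phi(\bx_i,p_i)}\le0$, and so $\norm{S_m}^2\le2m$.

\textbf{Analysis.} Fix $W\in\W$ and $\gamma$ with
$N_\gamma=\sum_i\pi_\gamma(p_i)>0$. Let $\mu$ be the distribution that gives the
$i$-th example weight $\pi_\gamma(p_i)/N_\gamma$, and let $\bar\bx,\bar y$ be
its means. Let $S_{m,\gamma}$ be the block of $S_m$ indexed by $\gamma$, and put
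$e_\gamma=\norm{S_{m,\gamma}}/N_\gamma+1/J$. Since $|p_i-\gamma|\le1/J$ whenever
$\pi_\gamma(p_i)>0$, both $|\bar y-\gamma|$ and $\norm{\E_\mu[(y-\gamma)\bx]}$
are at most $e_\gamma$. As $y$ is binary,
\[
\E_\mu\big\lVert\E_\mu[\bx\mid y]-\bar\bx\big\rVert
=2\big\lVert\E_\mu[(y-\gamma)(\bx-\bar\bx)]\big\rVert\le4e_\gamma.
\]
Jensen's inequality given $y$, the Lipschitz property, and the choice of
$\bv_\gamma$ now yield
\[
\E_\mu[\ell(W\bx;y)]\ge\ell_{\bar y}(W\bar\bx)-4e_\gamma
\ge\ell_\gamma(\bv_\gamma)-6e_\gamma
\ge\E_\mu[\ell(\bv_\gamma;y)]-8e_\gamma.
\]
Multiply by $N_\gamma$ and sum over $\gamma$. By convexity of the loss and the
Cauchy--Schwarz inequality,
\[
\sum_{i=1}^m\big(\ell(h_i(\bx_i);y_i)-\ell(W\bx_i;y_i)\big)
\le8\Big(\sqrt{2m(J+1)}+\frac mJ\Big)\le28m^{2/3}.
\]
Since $h_i$ depends only on the first $i-1$ examples, the left side has
expectation $\sum_i(\E[F(h_i)]-F(W))$. Dividing by $m$ and using the convexity
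of $F$ completes the proof.
\qed

\subsection{Proof of Theorem \ref{thm:init}}

\textbf{Part (a).} Let $W=W_0+\Delta$ minimize $F$ over $\W$, so that
$\norm{W_0},\norm{\Delta}\le1$. Apply Lemma \ref{lem:chain} with
$M=W_0^\top\Delta$, and define
\[
U_j=WP_j+W_0Q_j,\qquad W'=\frac1T\sum_{j<T}U_j.
\]
For every $\bv$, we have $(U_j-W_0)\bv=\Delta P_j\bv-W_0(I-P_{j+1})\bv$. These
two terms are orthogonal, because $W_0^\top\Delta P_j\bv\in V_{j+1}$. Hence
\[
\norm{(U_j-W_0)\bv}^2\le\norm{P_j\bv}^2+\norm{(I-P_{j+1})\bv}^2\le\norm{\bv}^2.
\]
Thus each $U_j$ belongs to $\W$, and so does $W'$. Since $W'$ vanishes on
$V_T^\perp$ and $\norm{W'}\le2$, we have $\norm{W'}_F^2\le4\rho$.

Put $\ba=\sum_{j<T}Q_j(\bx-\bar\bx_j)$ and $\bb=\sum_{j<T}Q_j\bar\bx_j$. Then
\[
W'\bx-W\bar\bx=\frac1T\sum_{j<T}WP_j(\bx-\bar\bx_j)+\frac{W_0\ba-\Delta\bb}T.
\]
By \eqref{eq:orth},
$\E\norm{\ba}^2+\E\norm{\bb}^2=\sum_j\E\norm{Q_j\bx}^2\le1$, so
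$\E\norm{\ba}+\E\norm{\bb}\le\sqrt2$. Together with Lemma
\ref{lem:chain}(ii) and (iii), this gives
\[
F(W')\le\E[\ell(W\bar\bx;y)]+\frac2{T^2}+\frac{\sqrt2}T
\le F(W)+\frac2{T^2}+\frac{\sqrt2}T.
\]
As $0\in\W$, the bound \eqref{eq:sgd} applies. Its last term is at most
$(4\rho+1)/(2\rho^2)\le1/T^2$, since $\rho\ge5T^2$.

\textbf{Part (b).} Let $n=2m$, $W_0=B_0\,[\,I_{n\times n}~~0_{n\times n}\,]$ and
$\kappa=1/B_0<1$. For $\theta\in\{\pm1\}^n$, let $\D_\theta$ be uniform on the
orthonormal vectors
\[
\bx_i=\kappa\be_i+\theta_i\sqrt{1-\kappa^2}\,\be_{n+i},\qquad i\in[n].
\]
Since $W_0\bx_i=\be_i$, the matrix $W_0-\sum_i\be_i\bx_i^\top$ has risk zero,
and it belongs to $\W$. On the other hand, every $\hat W\in\W$ satisfies
$\norm{\hat W\be_i}\ge B_0-1$ for $i\in[n]$.

Draw $\theta$ uniformly, and condition on the sample and on the learner's
randomness. This fixes the output $\hat W$. For at least half of the indices
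$i$, the vector $\bx_i$ is not in the sample, and $\theta_i$ is still uniform.
For these indices, Jensen's inequality gives
\[
\E_{\theta_i}\norm{\hat W\bx_i}\ge\kappa\norm{\hat W\be_i}\ge1-1/B_0.
\]
So the excess risk is at least $\frac12(1-1/B_0)$ on average over $\theta$, and
hence for some $\theta$.
\qed

\end{document}
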